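\documentclass[aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tA}{\widetilde A}
\newcommand{\tP}{\widetilde P}
\newcommand{\bO}{\mathcal O}

\begin{document}

\title{Quantum random power method without replacement:\\ a short proof of probability-one convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of Ko, Park, and Choi, which asserts that some hybrid algorithm computes an approximate ground state, with probability one, from sampled elements of a polynomial filter of the Hamiltonian. We work in their setting: the spectral bounds defining the filter and its sparsity pattern are known, the estimated filter is a fixed Hermitian matrix with small error, and the probability refers to the sampling of indices. Our algorithm differs from theirs in two ways. It samples without replacement, and it reads the iterate from a periodically refreshed copy. Each sweep is then an exact power step, so the convergence proof needs no probability theory. For an $s$-sparse filter of dimension $N$, infidelity $\epsilon$, and initial overlap $\gamma$ with the ground space of the estimated filter, $\bO(Ns\log\frac{4}{\gamma\epsilon})$ iterations suffice, and the count never exceeds the claimed $\bO(Ns^2\epsilon^{-2}\log\frac1\gamma)$. The query depths are as claimed. We also show that some change of the algorithm is necessary: with independent sampling, a probability-one guarantee at a fixed time is false.
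\end{abstract}
\maketitle

\section{Introduction}

Polynomial filtering is a standard way of isolating the ground state of a Hamiltonian $H$, on classical computers \cite{zhou} and on quantum ones \cite{gslw,dlt}. Ko, Park, and Choi \cite{kpc} proposed to divide the work between the two. A quantum computer estimates individual elements of a filter $p(H)$, and a classical computer uses a few of them at a time to update a vector. Their main theorem \cite[Theorem 3]{kpc} states that there is an algorithm reaching fidelity $1-\epsilon$ with probability one in $\bO(Ns^2\epsilon^{-2}\log\frac1\gamma)$ iterations. The query depth is $\bO(1)$ with a linear combination of unitaries (LCU). It is $\bO(\Delta^{-1/2})$, for a spectral gap $\Delta$, with the quantum singular value transformation (QSVT) or the quantum eigenvalue transformation of unitaries (QETU).

The argument in \cite{kpc} computes the mean and covariance of a stochastic gradient, derives a drift inequality for the fidelity, and concludes through a submartingale. Noise is treated by polynomial approximation of a spectral projector. We know of no other proof. The submartingale step contains an error, and the intermediate result it supports \cite[Theorem 4]{kpc} is false for independently sampled indices.

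In this paper we prove the main theorem by a different route. If every nonzero element is visited once, and all of them multiply the same copy of the iterate, then the updates add up to a matrix--vector product whatever their order. What remains is the textbook estimate for the power method.

\section*{Contribution}

\begin{itemize}
\item We prove the main theorem of \cite{kpc}, including degenerate ground states and the three depth bounds (Theorem~\ref{thm:main}). We use the assumptions on spectral bounds, sparsity, and noise under which it is derived there; Section~\ref{sec:prelim} makes them explicit. The factor $s^2\epsilon^{-2}\log\frac1\gamma$ improves to $s\log\frac4{\gamma\epsilon}$, and an iteration still takes one matrix element and $\bO(1)$ arithmetic operations.

\item The proof consists of a convergence estimate (Theorem~\ref{thm:conv}), a perturbation bound (Lemma~\ref{lem:pert}), and two facts about the filter (Lemmas~\ref{lem:filter} and \ref{lem:circuit}), each proved in a few lines. It uses no result of \cite{kpc}. Beyond elementary linear algebra and the Hadamard test, it quotes only the QSVT and QETU constructions named in the theorem.

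\item We give a counterexample to \cite[Theorem 4]{kpc} for independent sampling. A second example shows that random reshuffling alone, with a constant step size in $(0,1)$, does not restore the claimed rate (Proposition~\ref{prop:no}). These examples explain our two changes and are not used in the proof.
\end{itemize}

\section*{Comparison to existing algorithms}

Table~\ref{tab} compares our algorithm with that of \cite{kpc}, from which we take the problem, the estimation of filter elements by Hadamard tests, and the single-element update. Ours is the classical shifted power method for the estimated filter, executed one element at a time, and we claim no speedup over that method. Our contribution is the observation that this schedule meets every requirement of the theorem and removes the need for a stochastic analysis.

The ingredients are known. The convergence estimate is that of the power method \cite[Sec.~8.2]{gvl}; see \cite[Lemma 4.2]{cwz} for a recent use in ground state computation. Sampling without replacement is common in stochastic optimization \cite{gop}, and a stored copy of the iterate appears in variance-reduced principal component analysis \cite{shamir}. Lemma~\ref{lem:pert} is a special case of the Davis--Kahan bound \cite{dk}, up to a constant. Lemma~\ref{lem:filter} is the usual Chebyshev estimate \cite{zhou}, also found in \cite[Lemma 7(i)]{kpc}. The finite difference of time evolutions in Lemma~\ref{lem:circuit} follows Seki and Yunoki \cite{sy}. For independent sampling from a random starting vector, guarantees with a nonzero failure probability are given in \cite{dor,jain}.

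\begin{table}[htbp]
\begin{tabular}{|l|c|c|}
\hline
 & Ref.~\cite{kpc} & This paper\\ \hline
Index sampling & independent & without replacement\\ \hline
Vector read by the estimator & current iterate & copy made once per sweep\\ \hline
Elements per iteration & $\bO(1)$ & at most $1$\\ \hline
Iteration number & $\bO(Ns^2\epsilon^{-2}\log\frac1\gamma)$ (claimed) & $\bO(Ns\log\frac4{\gamma\epsilon})$\\ \hline
Success at a fixed time & can fail (Proposition~\ref{prop:no}) & for every sampling order\\ \hline
Query depth, LCU & $\bO(1)$ & $1$\\ \hline
Query depth, QSVT or QETU & $\bO(\Delta^{-1/2})$ & $\bO(\Delta^{-1/2})$\\ \hline
\end{tabular}
\caption{The two algorithms under the assumptions of Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

\section*{Organization}

Section~\ref{sec:prelim} fixes the problem and the assumptions. Section~\ref{sec:alg} describes the algorithm and states its guarantees, and Section~\ref{sec:cost} treats the quantum circuits. All proofs are in the appendices.

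\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $x(i)$ for the $i$th component of $\bm x$. The Hermitian matrix $H\in\mathbb C^{N\times N}$ has eigenvalues $\lambda_1=\dots=\lambda_g<\lambda_{g+1}\le\dots\le\lambda_N$, and $P$ is the projector onto its ground space. The overlap, or fidelity, of $\bm x\ne0$ with a subspace having projector $\Pi$ is $\norm{\Pi\bm x}/\norm{\bm x}$.

\begin{problem}[\cite{kpc}]\label{prob}
Given $H$ and $\epsilon\in(0,1)$, output a classical vector $\bm x$ such that $\norm{P\bm x}/\norm{\bm x}\ge1-\epsilon$ with probability one.
\end{problem}

\subsection{The polynomial filter}

As in \cite[Lemma 7]{kpc}, we are given an upper bound on the spectrum and a cutoff lying a distance of order $\Delta$ above $\lambda_1$. Rescale $H$ affinely so that these numbers become $1$ and $-1$. The assumption then reads
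\begin{equation}\label{eq:bounds}
\lambda_N\le1,\qquad \lambda_{g+1}-\lambda_1\ge\Delta,\qquad 1+\Delta\le-\lambda_1\le1+K\Delta,
\end{equation}
for a known $\Delta\in(0,1]$ and a known constant $K\ge1$. Constants in $\bO(\cdot)$ may depend on $K$. With $p_\ell$ the Chebyshev polynomial of degree $\ell$, put
\begin{equation}\label{eq:filter}
\ell=\lceil\Delta^{-1/2}\rceil,\qquad p(\lambda)=-p_\ell(-\lambda),\qquad A=p(H).
\end{equation}

\subsection{Matrix-element estimation}

We say that $A$ is $s$-sparse if its nonzero elements lie in a known symmetric set $S$ of positions, with at most $s$ positions in each row. One can always take $s=N$.

Each element of $A$ indexed by $S$ is estimated on the quantum computer when first needed, and is stored together with its conjugate at the transposed position. Diagonal estimates are taken real. This defines a Hermitian matrix
\[
\tA=A+E
\]
supported on $S$, where $E$ contains both systematic and sampling errors. As in \cite[Theorem 4 and Lemma 5]{kpc}, the guarantees concern this fixed matrix and assume that $\norm E$ is small. Thus ``probability one'' refers to the sampling of indices. With finitely many shots, the bound on $\norm E$ is itself an event of high probability, both here and in \cite{kpc}.

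\section{Algorithm description}\label{sec:alg}

\subsection*{Gradient estimator}

The update has the form $\bm x\leftarrow\bm x-a\bm g$ used in \cite{kpc}. For a sampled position $(i,j)\in S$ we take
\begin{equation}\label{eq:g}
\bm g=\tA_{ij}\,y(j)\,\bm e_i,
\end{equation}
where $\bm y$ is a copy of the iterate made at the start of the current sweep. In \cite{kpc}, $\bm y$ is the current iterate itself.

\subsection*{Algorithm}

We count every copied component and every update in Algorithm~\ref{alg} as an iteration. A sweep therefore has at most $N(s+1)$ iterations. The sampling order may have any distribution. For instance, a uniformly random cyclic shift of a fixed list of $S$ makes each draw uniform and costs $\bO(1)$ per draw.

\begin{algorithm}[H]
\KwData{unit vector $\bm x_1$, step size $a$, number of sweeps $k$}
\KwResult{approximate ground state $\bm x$}
$\bm x\leftarrow\bm x_1$\;
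\For{each of $k$ sweeps}{
 \lFor{$j=1,\dots,N$}{$y(j)\leftarrow x(j)$}
 \lFor{$(i,j)\in S$, drawn without replacement}{$x(i)\leftarrow x(i)-a\tA_{ij}\,y(j)$}
}
\caption{Quantum random power method without replacement}\label{alg}
\end{algorithm}

\section*{Rigorous guarantee}

The following is the main theorem of \cite{kpc}, with its hypotheses written out and a smaller iteration count.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:bounds}, let $A=p(H)$ be $s$-sparse, and let $\epsilon\in(0,1)$ and $\norm E\le\sqrt\epsilon/4$. Let $\gamma>0$ be either
\begin{itemize}
\item[(a)] the overlap of $\bm x_1$ with the ground space of $\tA$, or
\item[(b)] the overlap of $\bm x_1$ with the ground space of $H$, in which case assume also $\norm E\le\gamma/4$.
\end{itemize}
Put $L=1+\cosh\sqrt{8K}$ and $a=1/L$. Take $k=0$ if $\gamma^2\ge1-\epsilon/4$, and otherwise
\[
k=\Big\lceil4L\log\frac4{\gamma\sqrt\epsilon}\Big\rceil .
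\]
Then, for every sampling order, the output of Algorithm~\ref{alg} satisfies $\norm{P\bm x}^2\ge(1-\epsilon)\norm{\bm x}^2>0$, and so solves Problem~\ref{prob}. The number of iterations is
\[
\bO\Big(Ns\log\frac4{\gamma\epsilon}\Big),\qquad\text{and also}\qquad\bO\Big(\frac{Ns}{\epsilon^2}\log\frac1\gamma\Big).
\]
The query depth is $1$ with LCU and $\bO(\Delta^{-1/2})$ with QSVT or QETU.
\end{theorem}

Case (a) is the convention of \cite[Theorem 4]{kpc}, and the two cases coincide when $E=0$. The overlap serves only to decide when to stop, and any positive lower bound on it may be used instead. The theorem follows from the next two results and Section~\ref{sec:cost}; see Appendix~\ref{app:main}.

\subsection*{Convergence for the estimated matrix}

\begin{theorem}\label{thm:conv}
Let $\tA$ be any Hermitian matrix supported on $S$, and let $a>0$ with $a\norm{\tA}<1$. Let $\Pi$ be the spectral projector onto a group of lowest eigenvalues of $\tA$, separated from the remaining ones by at least $\delta>0$. If $\Pi\bm x_1\ne0$, then after $k$ sweeps, in any order, $\bm x\neq0$ and
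\[
\frac{\norm{(I-\Pi)\bm x}}{\norm{\bm x}}\le\frac{e^{-ka\delta/2}}{\norm{\Pi\bm x_1}}.
\]
\end{theorem}

Taking for $\Pi$ the ground-space projector of $\tA$ gives the conclusion of \cite[Theorem 4]{kpc} for Algorithm~\ref{alg}. We allow a group of eigenvalues because noise may split a degenerate ground level. The proof is in Appendix~\ref{app:conv}.

\subsection*{Fidelity under perturbation}

\begin{lemma}\label{lem:pert}
Let $A$ be Hermitian with lowest eigenvalue $\alpha$ and ground-space projector $P$, and let its other eigenvalues be at least $\alpha+\delta$. Let $\tA=A+E$ be Hermitian with $\eta=\norm E<\delta/2$, and let $\tP$ be its spectral projector for $(-\infty,\alpha+\eta]$. Then the range of $\tP$ contains the ground space of $\tA$, the remaining eigenvalues of $\tA$ are at least $\alpha+\delta-\eta$, and
\[
\norm{(I-P)\tP}\le2\eta/\delta,\qquad\norm{(I-\tP)P}\le2\eta/\delta.
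\]
\end{lemma}

In particular, every ground state of $\tA$ has squared fidelity at least $1-4\eta^2/\delta^2$ with the ground space of $A$. This sharpens the linear bound of \cite[Lemma 5]{kpc}. The proof is in Appendix~\ref{app:pert}.

\subsection*{Why the algorithm has to change}

Write $r_t$ for the squared fidelity of the $t$th iterate with the ground space. There is no noise in the following examples.

\begin{proposition}\label{prop:no}
(i) Suppose each iteration updates a uniformly random set of $m$ components, drawn independently of the past, as in \cite{kpc}. For every $N\ge m+2$ there are an $H$ satisfying \eqref{eq:bounds}, with $p(H)$ diagonal, and an $\bm x_1$ of overlap $N^{-1/2}$, such that for every step size and every $T$,
\[
\mathbb P\big(r_t\le\tfrac12\text{ for all }t\le T\big)>0.
\]
(ii) Suppose each sweep uses an independent, uniformly random order, but \eqref{eq:g} reads the current iterate. Let $\tA=-\frac13\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $0<\gamma\le\frac12$. There is an $\bm x_1$ of overlap $\gamma$ such that, for every constant step size $a\in(0,1)$, reaching $r_t\ge\frac12$ within $T$ updates with probability one requires $T\ge1/(48\gamma)$.
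\end{proposition}

Part (i) contradicts \cite[Theorem 4]{kpc} for $\epsilon<\frac12$. The proof there establishes $\mathbb E_t[r_{t+1}]\ge c\,r_t$, with $c>1$, as long as $r_t\le1-\epsilon$. It then asserts the same inequality for $R_t=r_t\,\mathbf 1\{r_u\le1-\epsilon\text{ for all }u\le t\}$. This overlooks the event that the threshold is crossed at time $t+1$, on which $R_{t+1}=0$. The main theorem of \cite{kpc} asserts only that a suitable algorithm exists, so it is not contradicted. The proposition is proved in Appendix~\ref{app:no}.

\section{Complexity of constructing the gradient estimator}\label{sec:cost}

A query is one use of a block encoding of $H$ or of $e^{iHt}$, possibly controlled or inverted, with $t$ arbitrary as in \cite{kpc}. The query depth is the largest number of queries in one circuit.

\begin{lemma}\label{lem:filter}
Under \eqref{eq:bounds}, the matrix $A$ in \eqref{eq:filter} has the same ground space as $H$, has spectral gap at least $1$, and satisfies $\norm A\le\cosh\sqrt{8K}$.
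\end{lemma}

\begin{lemma}\label{lem:circuit}
Up to an arbitrarily small bias, each element of $A$ is a known linear combination of the means of Hadamard tests. Independently of the bias, their query depth is $1$ with LCU and $\bO(\ell)$ with QSVT or QETU.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:filter}. Since $E$ is Hermitian and supported on $S$, we have $\norm E\le s\max_{ij}|E_{ij}|$. Repeating the tests therefore meets any prescribed positive bound on $\norm E$, with probability as close to one as desired and at no cost in depth. Neither \cite[Theorem 3]{kpc} nor Theorem~\ref{thm:main} bounds the number of shots. That number depends on the coefficients in Lemma~\ref{lem:circuit}, which can be exponential in $\ell$ or larger.

\section{Conclusion}

Under the spectral, sparsity, and noise assumptions of \cite{kpc}, their main theorem reduces to the convergence of the ordinary power method. Sampling without replacement from a stored copy keeps the constant cost per iteration and makes the guarantee hold for every sampling order. For the original iteration with independent samples, a probability-one guarantee at a fixed time is impossible. We leave open whether its expected hitting time is logarithmic in $1/\gamma$, uniformly over matrices and starting vectors.

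\appendix

\section{The proof of Theorem~\ref{thm:conv}}\label{app:conv}

During the updates of a sweep, $\bm y$ is fixed and every position of $S$ occurs exactly once. Whatever the order, the sweep ends with
\[
\bm x=\bm y-a\sum_{(i,j)\in S}\tA_{ij}\,y(j)\,\bm e_i=(I-a\tA)\bm y.
\]
After $k$ sweeps, therefore, $\bm x=(I-a\tA)^k\bm x_1$. The eigenvalues of $I-a\tA$ lie in $(0,2)$, so $\bm x\ne0$, and we may assume $\Pi\ne I$. Let $\mu$ be the smallest of these eigenvalues on the range of $\Pi$. Those on its orthogonal complement lie in $(0,\mu-a\delta]$. Hence
\[
\norm{\bm x}\ge\norm{\Pi\bm x}\ge\mu^k\norm{\Pi\bm x_1},\qquad\norm{(I-\Pi)\bm x}\le(\mu-a\delta)^k.
\]
Divide, and use $1-a\delta/\mu\le e^{-a\delta/2}$. \qed

\section{The proof of Lemma~\ref{lem:pert}}\label{app:pert}

By Weyl's inequality, the ordered eigenvalues of $\tA$ and $A$ differ by at most $\eta$. Thus each eigenvalue of $\tA$ lies in $[\alpha-\eta,\alpha+\eta]$ or is at least $\alpha+\delta-\eta$, and the lowest is of the first kind. For a unit vector $\bm v$ in the range of $\tP$,
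\[
\delta\norm{(I-P)\bm v}\le\norm{(A-\alpha I)\bm v}\le\norm{(\tA-\alpha I)\bm v}+\eta\le2\eta.
\]
For a unit vector $\bm v$ in the range of $P$,
\[
(\delta-\eta)\norm{(I-\tP)\bm v}\le\norm{(\tA-\alpha I)\bm v}=\norm{E\bm v}\le\eta,
\]
and $\delta-\eta>\delta/2$. \qed

\section{The proofs of Lemmas~\ref{lem:filter} and \ref{lem:circuit}}\label{app:filter}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
On $[-1,1]$ we have $|p_\ell|\le1=p_\ell(1)$. On $[1,\infty)$, the identity $p_\ell(\cosh\theta)=\cosh\ell\theta$ gives $p_\ell'=\ell\sinh(\ell\theta)/\sinh\theta\ge\ell^2$. Put $u=-\lambda_1$. By \eqref{eq:bounds}, $u-\Delta\ge1$ and $-\lambda_j\in[-1,u-\Delta]$ for $j>g$. For these $j$,
\[
|p_\ell(-\lambda_j)|\le p_\ell(u-\Delta)\le p_\ell(u)-\ell^2\Delta\le p_\ell(u)-1.
\]
This proves the first two claims and shows that $\norm A=p_\ell(u)$. Write $u=\cosh\theta$ with $\theta\ge0$. Then $\theta^2/2\le K\Delta$ and $\ell\le2\Delta^{-1/2}$, so $\ell\theta\le\sqrt{8K}$.
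\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
A Hadamard test uses a controlled unitary $V$ once and has as its mean the real or imaginary part of a chosen element of $V$. Below, $\kappa$ is a normalizing factor, taken large enough in each case.

\emph{QSVT.} Given a block encoding of a Hermitian matrix $H/\beta$ and a real polynomial $f$ of degree $d$ with $|f|\le\frac12$ on $[-1,1]$, one can block-encode $f(H/\beta)$ with $\bO(d)$ queries \cite[Theorem 56]{gslw}. The choice $f(z)=p(\beta z)/\kappa$ encodes $A/\kappa$ with $\bO(\ell)$ queries.

\emph{LCU.} The matrix $A_\tau=p(\tau^{-1}\sin\tau H)$ tends to $A$ as $\tau\to0$. Expanding the sine in exponentials gives $A_\tau=\sum_{|m|\le\ell}c_me^{im\tau H}$ with known coefficients. Each term is tested with one query.

\emph{QETU.} Given a Hermitian matrix $G$ and an even real polynomial $F$ of degree $d$ with $|F|\le1$ on $[-1,1]$, one can block-encode $F(\cos\frac G2)$ with $\bO(d)$ uses of controlled $e^{\pm iG}$ \cite[Theorem 1]{dlt}. Take $G=\frac\pi2I-\tau H$ and $F(z)=p\big((2z^2-1)/\tau\big)/\kappa$. Since $2\cos^2\frac G2-I=\sin\tau H$, this encodes $A_\tau/\kappa$, and $d=2\ell$.
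\end{proof}

\section{The proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:filter}, Lemma~\ref{lem:pert} applies with $\delta=1$ and $\eta=\norm E\le\frac14$. So $\tP$ projects onto a group of lowest eigenvalues of $\tA$ separated from the rest by at least $\frac12$, and $\norm{\tA}<L$. For every $\bm x$,
\begin{equation}\label{eq:tri}
\norm{(I-P)\bm x}\le\norm{(I-P)\tP\bm x}+\norm{(I-\tP)\bm x}\le\tfrac{\sqrt\epsilon}2\norm{\bm x}+\norm{(I-\tP)\bm x}.
\end{equation}
In case (a), $\norm{\tP\bm x_1}\ge\gamma$. In case (b), $\norm{\tP\bm x_1}\ge\norm{P\bm x_1}-\norm{P(I-\tP)}\ge\gamma-2\eta\ge\gamma/2$.

If $\gamma^2\ge1-\epsilon/4$, then $\bm x_1$ already has the required fidelity, by \eqref{eq:tri} in case (a) and directly in case (b). Otherwise, Theorem~\ref{thm:conv} with $\Pi=\tP$ and $\delta=\frac12$ gives $\bm x\ne0$ and
\[
\frac{\norm{(I-\tP)\bm x}}{\norm{\bm x}}\le\frac2\gamma\,e^{-k/(4L)}\le\frac{\sqrt\epsilon}2.
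\]
By \eqref{eq:tri}, $\norm{(I-P)\bm x}^2\le\epsilon\norm{\bm x}^2$, as required.

There are at most $kN(s+1)$ iterations, which gives the first bound. When $k>0$ we have $\log\frac1\gamma\ge\frac{1-\gamma^2}2>\frac\epsilon8$, so $\log\frac4{\sqrt\epsilon}\le\frac2\epsilon\le\frac{16}{\epsilon^2}\log\frac1\gamma$. This gives the second bound. The depth bounds are Lemma~\ref{lem:circuit} with $\ell=\lceil\Delta^{-1/2}\rceil$. \qed

\section{The proof of Proposition~\ref{prop:no}}\label{app:no}

(i) Take $H=\operatorname{diag}(-1-\Delta,-1,\dots,-1)$ and $\bm x_1=N^{-1/2}(1,\dots,1)$. All diagonal elements of $p(H)$ are nonzero, and its ground state is $\bm e_1$. With probability $\big[\binom{N-2}m/\binom Nm\big]^T>0$, none of the first $T$ iterations updates component $1$ or $2$. These two components then stay equal and nonzero, so $r_t\le\frac12$.

(ii) Put $b=a/3$ and write $\bm x=(u,-v)$. The two updates are $u\leftarrow u-bv$ and $v\leftarrow v-bu$. The ground state is $(1,1)/\sqrt2$, so the squared fidelity is below $\frac12$ while $u,v>0$. Start from $u,v=(\sqrt{1-\gamma^2}\pm\gamma)/\sqrt2$. Then the overlap is $\gamma$, and $\frac14<v<u<1$ and $u/v\le1+6\gamma$.

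Consider the region where $u,v>0$ and $\max(u/v,v/u)\le1+b/2$. Some sweep order keeps the iterate in this region. By symmetry assume $\rho=u/v\ge1$, and update $u$ first. The new values satisfy $u'=(\rho-b)v>0$ and $v'/u'=(\rho-b)^{-1}-b$. Since $b<\frac13$,
\[
\frac1{1+b/2}\le\frac1{1-b/2}-b\le\frac{v'}{u'}\le\frac1{1-b}-b\le1+\frac b2.
\]
Any finite sequence of orders has positive probability. Success with probability one therefore requires starting outside the region, which forces $b<12\gamma$. While $u$ and $v$ are positive, each update lowers one of them by at most $b$. At least $1/(4b)>1/(48\gamma)$ updates are thus needed before either ceases to be positive. \qed

\end{document}
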